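# ELIMINATING THE ULTIMATE LAYER PRECONDITIONS THE WHOLE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eliminating the last layer of a deep network by least squares is observed to speed up training. We prove this for networks with wide hidden layers and determine the size of the gain. The $d$ features act as a random sketch that removes the leading eigenvalues of the tangent kernel. With full batches and a regularity condition on the labels, they keep doing so while they are trained, which gives global convergence from the standard initialization at a deflated condition number. For centered networks and arbitrary labels, the speed-up holds with mini-batches and without an error floor. Under eigenvalue decay $j^{-p}$, the gain over joint gradient descent is $d^p$ up to logarithmic factors.

***Index Terms*—** deep neural networks, variable projection, stochastic gradient algorithms, randomized preconditioning.

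## 1. INTRODUCTION

A deep network consists of a feature map followed by a linear predictor. The Ultimate Layer Reversal (ULR) algorithm of Roulet, Jones and Harchaoui [1] solves for the predictor on each mini-batch and takes gradient steps on the feature map only. It usually trains faster than stochastic gradient descent in their experiments. Their theorem does not explain this: it gives approximate stationarity, with an error floor that grows with the size of the dataset and blows up as the ridge penalty vanishes.

We show in this paper where the speed comes from. The least-squares residual is orthogonal to the features, and $d$ random features nearly span the leading eigenvectors of the tangent kernel. The step size of *all hidden layers* is then limited by a tail quantity $\gamma=O(1/d)$ in place of the largest eigenvalue $\lambda_1$. The main difficulty is that the features are being trained, so the algorithm could destroy its own preconditioner. With $\lambda_n$ the smallest eigenvalue, the results are as follows.

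- From the standard initialization, full-batch ULR divides the loss by a constant every $\tilde O(\gamma/\lambda_n)$ iterations, for labels whose kernel ridge path has no plateau (Theorem 2.1).
- For a centered network with incoherent features, mini-batches of size $O(d\log n)$ give this rate for all labels, with no error floor (Theorem 3.1).
- Joint gradient descent asymptotically needs $\Omega(\lambda_1/\lambda_{n-d})$ iterations for the same progress, whatever its two step sizes (Theorem 4.1).

**Related work.** Variable projection goes back to [2]. Its local rates and conditioning are compared with those of joint methods in [3, 4], and it is applied to deep networks in [5]. The closest work is that of Galashov et al. [6]. In the regime considered here, they prove that the full-batch gradient flow converges to a global minimizer, without a rate, and they quantify the gain of one update of the last layer. Dus [7] describes the landscape of the reduced objective. Barboni et al. [8] obtain rates for mean-field two-layer flows in a teacher-student model. To our knowledge, no earlier result proves a speed-up of the whole training that grows with the number of features.

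Removing leading eigenvalues with an explicitly built, fixed low-rank approximation is well understood [9, 10, 11]. Related gains are known for subspace-constrained Kaczmarz methods [12] and subsampled natural gradients [13], and a sketch serves as an initialization for matrix factorization in [14]. Our proofs use a conservation law of the type found in [15] and the centering of [16].

**Problem.** Let $Y\in\mathbb R^{n\times k}$ be labels of rank $k$, and let $Z=\Phi(X,\theta)\in\mathbb R^{n\times d}$ be the features of the $n$ inputs, with $k\le d<n$. We use the squared loss without penalties or offset. For a mini-batch $S$ of size $m$, the reduced objective is
$$f_S(\theta)=\min_W\frac1{2m}\|Z_SW-Y_S\|_F^2 .$$
We write $f_t$ for its value on the whole dataset at the iterate $\theta_t$. Let $W_t$ be the minimizer on the current mini-batch, $R_t=Y_S-Z_SW_t$ the residual, and $W_t^+=(W_t^\top W_t)^{-1}W_t^\top$. Holding these fixed, the update is
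$$\theta_{t+1}=\theta_t+\frac\eta m\,\nabla_\theta\big\langle\Phi(X,\theta)_S,\,R_tW_t^+\big\rangle\big|_{\theta=\theta_t}.\tag{1}$$
For $k=1$ this is the iteration $\theta_t-\tau_t\nabla f_S(\theta_t)$ of [1], with $\tau_t=\eta/\|W_t\|^2$. For $k>1$ the step size becomes the $k\times k$ matrix $\eta(W_t^\top W_t)^{-1}$.

As in [6], the features are the $d$ linear outputs of a network with wide hidden layers. Consider a fully connected network in the tangent kernel parameterization, whose activation has bounded first and second derivatives. As the widths grow, the outputs become independent Gaussian vectors with a covariance $K$, the Gram matrix of the Jacobian tends to $\Theta\otimes I_d$, and the Jacobian varies by $o(1)$ on bounded balls around $\theta_0$ [17, 18]. The update is continuous wherever $Z_S$ and $W_t$ have full column rank. Any fixed number of such iterations therefore converges in law to
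$$Z_{t+1}=Z_t+\frac\eta m\,\Theta_{\cdot S}R_tW_t^+ .\tag{2}$$

All results are stated in this limit, in which the recursion remains nonlinear. We assume $0\prec K\preceq\Theta$. Since (2) is homogeneous in $Z$, we scale the independent columns of $Z_0$ to have law $\mathcal N(0,K/d)$. The eigenvalues of $\Sigma=\Theta/n$ are $\lambda_1\ge\dots\ge\lambda_n$.

## 2. FULL-BATCH OBJECTIVES

**Residual decomposition.** Let $m=n$, and let $P_t$ be the orthogonal projector onto the span of $Z_t$. Since $Y-Z_{t+1}W_t=R_t-\eta\Sigma R_t$, we have
$$R_{t+1}=(I-P_{t+1})(I-\eta\Sigma)R_t .\tag{3}$$
The kernel thus acts through its compression to the orthogonal complement of the features.

**Spectral estimation.** Two quantities control this compression. Let $c_0$ be the universal constant of Lemma A.1, assume $d\ge c_0$, and define $\gamma$ by $\operatorname{tr}\Sigma(\Sigma+\gamma I)^{-1}=d/c_0$. Then
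$$\lambda_n\le\gamma\le\frac{2c_0}{d}\sum_{j>d/(2c_0)}\lambda_j .$$
Next, let $\chi\ge1$ satisfy
$$\Theta_{SS}\preceq\chi\,(K_{SS}+|S|\gamma I)\quad\text{for all }S\subseteq\{1,\dots,n\}.\tag{4}$$
For linear feature maps $\chi=1$. For deep networks with activations such as $\operatorname{erf}$ or $\sin+\cos$, one can take $\chi=O(\log(2+1/\gamma))$ on every dataset of unit vectors (Lemma A.7).

**Convergence analysis.** Define
$$H(\mu)=\frac\mu n\,Y^\top(\Sigma+\mu I)^{-1}Y .$$
Its trace is the optimal value of kernel ridge regression, $\min_V\frac1n\|Y-\Theta^{1/2}V\|_F^2+\mu\|V\|_F^2$.

**Theorem 2.1.** *Let $a\ge2$, $L=2+\log_2(\lambda_1/\lambda_n)$, and $\Lambda=c\,k\,a^8\chi^3L^3\gamma$, where $c$ is a universal constant. Let $0<\eta\le1/\Lambda$ and $\mu_t=(1/(2\chi\gamma)+\eta t)^{-1}$. Let $T\le\infty$, and assume that*
$$H(a\mu)\succeq2H(\mu)\quad\text{for all }\mu\in[\mu_T,\Lambda].\tag{5}$$
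*Then, with probability at least $1-e^{-d/c_0}$, the full-batch iterates (2) are well defined and satisfy, for all $t\le T$,*
$$f_t\le\operatorname{tr}H(\mu_t)\qquad\text{and}\qquad f_t\le(1-\eta\lambda_n)^tf_0 .$$

After $t$ steps, ULR therefore fits the labels as well as kernel ridge regression with penalty $1/(\eta t)$. Kernel gradient descent has a similar guarantee, but only for $\eta\le2/\lambda_1$. Here the leading eigenvalues enter the admissible step size through a logarithm.

Condition (5) says that dividing the penalty by $a$ at least halves the ridge objective. It holds with a constant $a$ for power-law labels, including those whose kernel norm grows with $n$ (Section 4). If the ridge path flattens, as it does at the level of label noise, the theorem applies until that level is reached.

**Computational complexity.** Beyond one forward and one backward pass, a step costs $O(md^2)$ operations, whatever the number of parameters. The tangent kernel is never formed, and no preconditioner is stored.

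## 3. BEYOND FULL BATCHES

The mini-batch gradient is biased, because the predictor is fitted on the samples that are used for back-propagation. We show that this bias need not cause an error floor or a loss of speed.

We center the network as in [16]. Fix $O\in\mathbb R^{d\times k}$ with orthonormal columns and a scale $\alpha>0$, and predict with
$$W^\top\phi(x,\theta)-\alpha\,O^\top\phi(x,\theta_0),$$
where $\phi(x,\theta)$ is the feature vector of $x$. This amounts to running (1) on the labels $Y+\alpha Z_0O$. The predictor is still fitted from scratch on every mini-batch, with no ridge or proximal term. In this section $f_t$ is the reduced objective of the centered network, and $H$ is defined from the original labels. Mini-batches are independent uniform subsets of size $m$.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $T\ge1$. Assume that, with probability at least $1-\delta$, the diagonal entries of $P_0$ are at most $\nu d/n$. For a universal constant $c$, let*
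$$d\ge c\log(nT/\delta),\qquad m\ge c\,\nu d\log n,\qquad 0<\eta\le1/(4\chi\gamma).$$
*Then, for every $Y$ and all sufficiently large $\alpha$, with probability at least $1-5\delta$,*
$$\frac1T\sum_{t<T}f_t\le\frac3\delta\operatorname{tr}H\Big(\frac1{\eta T}\Big),\qquad f_T\le\frac{\lambda_1}\delta\Big(1-\frac{\eta\lambda_n}2\Big)^T\operatorname{tr}(Y^\top\Theta^{-1}Y).$$

The coherence $\nu$ is $O(1)$ for separated inputs and for kernels with delocalized eigenvectors (Lemma A.8). The batch size is then optimal up to the logarithm, since for $m\le d$ the residual $R_t$ vanishes and the algorithm does not move.

## 4. COMPARISON WITH JOINT TRAINING

**Lower bound.** In the same limit, gradient descent on $(\theta,W)$ with step sizes $\tau$ and $\tau'$ reads
$$Z_{t+1}=Z_t+\tau\Sigma R_tW_t^\top,\qquad W_{t+1}=W_t+\frac{\tau'}nZ_t^\top R_t,\qquad R_t=Y-Z_tW_t.\tag{6}$$

**Theorem 4.1.** *For all $\tau,\tau'>0$ and Lebesgue-almost every $(Z_0,W_0)$, the iterates (6) satisfy*
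$$\limsup_{t\to\infty}\|R_t\|_F^{1/t}\ \ge\ r_*:=\frac{\lambda_1-\lambda_{n-d}}{\lambda_1+\lambda_{n-d}} .$$

A separate learning rate for the last layer therefore cannot replace its elimination.

**Power laws.** Let $k=1$, $d\le n/2$, and $\lambda_j\asymp j^{-p}$ with $p>1$. Let the squared coefficients of $Y/\sqrt n$ in the eigenbasis be of order $j^{-1-pb}$, with $0<b<1$. Then $\gamma=O(d^{-p})$, and $H(\mu)\asymp\mu\max(\mu,\lambda_n)^{b-1}$ for $\mu\le1$. Hence (5) holds with $T=\infty$ and a constant $a$ as soon as $\Lambda\le1/a$. For logarithmic $\chi$, Theorem 2.1 gives
$$f_t=\tilde O\big((d^pt)^{-b}\big),$$
and a constant reduction of the loss every $\tilde O((n/d)^p)$ iterations. Joint training asymptotically needs $\Omega(n^p)$ iterations per such reduction.

The gain $d^p$ is sharp up to logarithms. At a minimizer, the linearization of (3) is the compression of $I-\eta\Sigma$ to a subspace of codimension $d$. By eigenvalue interlacing, its spectral radius is at least $1-2\lambda_{n-d}/\lambda_{d+1}=1-O((d/n)^p)$ for every $\eta$.

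**Separated inputs.** Take unit inputs with $|\langle x_i,x_j\rangle|\le n^{-\epsilon_0}$ for $i\ne j$ and a fixed $\epsilon_0>0$. Take arbitrary bounded labels, a network of fixed depth with activation $\sin+\cos$, and $d\le n/4$ as in Theorem 3.1. By Lemmas A.7 and A.8,
$$\lambda_1\asymp1,\qquad\lambda_n\asymp\lambda_{n-d}\asymp1/n,\qquad\gamma=O(1/d),\qquad\chi=O(\log n),\qquad\nu=O(1).$$
Centered ULR reaches loss $\varepsilon$ in $O((n/d)\log n\,\log(n/\varepsilon))$ iterations on mini-batches of size $O(d\log n)$. This is a polylogarithmic number of passes over the data. Joint training asymptotically needs $\Omega(n)$ iterations per constant reduction, even with full batches.

## 5. CONCLUSION

We proved that eliminating the ultimate layer preconditions the hidden layers, and that the gain can be polynomial in the number of features. The results concern the squared loss and wide hidden layers, and the constants and logarithmic factors have not been optimized. The lower bound concerns asymptotic rates with fixed step sizes. Theorem 2.1 needs no centering but uses full batches, while Theorem 3.1 uses small batches but needs centering. Small batches without centering remain open.

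## A. PROOFS

Throughout, $\|\cdot\|$ denotes the Euclidean or the spectral norm.

**Lemma A.1.** *There is a universal constant $c_0\ge4$ such that*
$$\tfrac12(K_{SS}+m\gamma I)\preceq Z_{0,S}Z_{0,S}^\top+m\gamma I\preceq\tfrac32(K_{SS}+m\gamma I)\tag{7}$$
*fails with probability at most $e^{-d/c_0}$ for the full batch, and at most $2e^{-d/c_0}$ for a uniform mini-batch independent of $Z_0$.*

*Proof.* By [19], for $u\ge1$, the empirical covariance of $d$ independent $\mathcal N(0,C)$ vectors is, with probability $1-e^{-u}$, within a universal multiple of $\|C\|\max(\sqrt{r/d},r/d,\sqrt{u/d},u/d)$ of $C$, where $r=\operatorname{tr}C/\|C\|$. Apply this with $u=d/c_0$ and $C=K_{SS}(K_{SS}+m\gamma I)^{-1}\preceq I$. For large $c_0$ it gives (7), provided that $\operatorname{tr}C\le4d/c_0$. For the full batch, $K\preceq\Theta$ gives $\operatorname{tr}C\le d/c_0$.

For a random batch, write $K_{ij}=v_i^\top v_j$, $A=\frac1n\sum_iv_iv_i^\top$, $h(A')=\operatorname{tr}A'(A'+\gamma I)^{-1}$, and $\ell_i=v_i^\top(A+\gamma I)^{-1}v_i$. The average of the $\ell_i$ is $h(A)\le d/c_0$. Concavity gives $h(A')\le h(A)+\operatorname{tr}A'(A+\gamma I)^{-1}$. By interlacing, adding a rank-one term increases $h$ by at most one. Using the first fact for the samples with $\ell_i\le m$ and the second for the others,
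$$\operatorname{tr}C=h\Big(\frac1m\sum_{i\in S}v_iv_i^\top\Big)\le\frac d{c_0}+\sum_{i\in S}\min(1,\ell_i/m).$$
The exponential moment of the last sum is at most its value under sampling with replacement [20], hence at most $e^{(e-1)d/c_0}$. So the sum exceeds $3d/c_0$ with probability at most $e^{-d/c_0}$. □

### Proof of Theorem 2.1

Set $U_t=\Theta^{-1/2}Z_t$ and $B=\Theta^{-1/2}Y$, and define
$$E_t=B-U_tW_t,\qquad G_t=\Sigma E_t,\qquad A_t=G_tW_t^+,\qquad F_t=E_t^\top\Sigma E_t .$$
The recursion is $U_{t+1}=U_t+\eta A_t$, and the normal equations are $U_t^\top G_t=0$. Consequently $f_t=\frac12\operatorname{tr}F_t$, $F_t=B^\top G_t$, and
$$U_{t+1}^\top U_{t+1}=U_t^\top U_t+\eta^2A_t^\top A_t.\tag{8}$$
In particular $U_t$ keeps the rank $d$ that $U_0$ has almost surely. We work on the event (7) for the full batch. By (4), it implies
$$\frac1{2\chi}I-\gamma\Sigma^{-1}\preceq U_0U_0^\top\preceq2(I+\gamma\Sigma^{-1}).\tag{9}$$
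The rest of the argument is deterministic.

Write $|z|^2=z^\top\Sigma^{-1}z$ and $D_\mu=\Sigma(\Sigma+\mu I)^{-1}$. Let $\Pi_\mu$ be the spectral projector of $\Sigma$ for the eigenvalues larger than $\mu$. Then
$$z^\top D_\mu^{-1}z=\|z\|^2+\mu|z|^2,\qquad\mu D_\mu\preceq\Sigma,\qquad H(\mu)=\mu B^\top D_\mu B .$$
The matrix $H(\mu)$ is nondecreasing in $\mu$, and $H(\mu)/\mu$ is nonincreasing. Put $H_t=H(\mu_t)$, $\rho_t=\mu_0/\mu_t$, and
$$\omega=2^{12}ka^6\chi L\mu_0,\qquad\Lambda_0=2^{10}a^2\chi L^2\omega,\qquad\Lambda=4\Lambda_0 .$$
Since $\mu_0=2\chi\gamma$, this fixes the constant in the theorem.

Let $\mu\in[\mu_T,\omega]$ be positive. By (5), $H(a^j\mu)\succeq2^jH(\mu)$ for $j\le3$. Moreover,
$$B^\top\Sigma(I-\Pi_\mu)B\preceq2H(\mu),\qquad2H(\mu)\preceq a^2\mu\,B^\top\Pi_\mu B.\tag{10}$$
The first inequality holds eigenvalue by eigenvalue. The second follows from it and from
$$4H(\mu)\preceq H(a^2\mu)\preceq a^2\mu B^\top\Pi_\mu B+B^\top\Sigma(I-\Pi_\mu)B .$$
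In particular $\Pi_\omega\ne0$, so $\lambda_n\le\mu_0\le\omega<\lambda_1$.

We argue by induction. Fix a finite $t\le T$, and assume that for every $s<t$ the matrix $W_s$ has rank $k$ and
$$F_{s+1}\preceq F_s-\eta\,G_s^\top G_s.\tag{11}$$
Since $G_s^\top G_s\succeq\lambda_nF_s$, this implies $F_{s+1}\preceq(1-\eta\lambda_n)F_s$. Lemmas A.2 to A.6 are stated under this hypothesis, and they extend it to $s=t$.

**Lemma A.2.** *For $s\le t$, we have $F_s\preceq2H_s$.*

*Proof.* Fix $y\ne0$, and put $g_j=G_jy$, $\varphi_j=|g_j|^2=(By)^\top g_j$, and $h=y^\top H_sy$. The Cauchy–Schwarz inequality with weight $D_{\mu_s}$ gives
$$\varphi_j^2\le\frac h{\mu_s}\big(\|g_j\|^2+\mu_s\varphi_j\big).$$
Suppose that $\varphi_s>2h$. For all $j\le s$ we then have $\varphi_j>2h$, and so $\|g_j\|^2\ge\mu_s\varphi_j^2/(2h)$.

By (9) and $U_0^\top g_0=0$, we have $\|g_0\|^2\le\mu_0\varphi_0$. Hence $1/\varphi_0\ge\mu_s/(2h\mu_0)$. By (11), $1/\varphi_{j+1}-1/\varphi_j\ge\eta\mu_s/(2h)$ for $j<s$. Summing gives $1/\varphi_s\ge1/(2h)$, a contradiction. □

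Define
$$M=\max_{s\le t}\rho_s^{-1/2}\|D_{\mu_s}^{1/2}U_s\|,\qquad\beta=a^3\mu_0M^2,\qquad\mathcal E=\eta\sum_{s<t}\|A_s\|_F^2 .$$

**Lemma A.3.** *For $s\le t$, we have $2H_s\preceq\beta\,W_s^\top W_s$. In particular $W_t$ has rank $k$. Moreover, $\mathcal E\le kL\beta$.*

*Proof.* Let $\mu=a^3\mu_s$ and $h=y^\top H_sy$. Then $\mu\|D_\mu^{1/2}By\|^2\ge8h$, while $\mu\|D_\mu^{1/2}E_sy\|^2\le y^\top F_sy\le2h$. By the triangle inequality and $D_\mu\preceq D_{\mu_s}$,
$$2h\le\mu\|D_\mu^{1/2}U_sW_sy\|^2\le\beta\|W_sy\|^2 .$$

Put $N_s=(2H_s)^{-1}$. Then $\operatorname{tr}(F_sN_s)\le k$, and $\mu_sN_s$ is nonincreasing in $s$. Since $\mu_s/\mu_{s-1}=1-\eta\mu_s$, we get $N_s-N_{s-1}\preceq\eta\mu_sN_s$. By (11) and summation by parts,
$$\frac{\mathcal E}\beta\le\sum_{s<t}\operatorname{tr}\big[(F_s-F_{s+1})N_s\big]\le k+\sum_{1\le s<t}\eta\mu_s\operatorname{tr}(F_sN_s).$$
As $\eta\mu_s\le\ln(\mu_{s-1}/\mu_s)$, the terms with $\mu_s>\lambda_n$ sum to at most $k\ln(\mu_0/\lambda_n)$. If $s_0$ is the first index with $\mu_{s_0}\le\lambda_n$, the term of index $s\ge s_0$ is at most $k\eta\lambda_n(1-\eta\lambda_n)^{s-s_0}$. These terms sum to at most $k$. The total is at most $kL$. □

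**Lemma A.4.** *We have $M\le16a^{3/2}$. Consequently $\max(\gamma,\beta,\mathcal E)\le\omega/(16\chi)$.*

*Proof.* Let $s$ attain the maximum in $M$, and put $\Delta=U_s-U_0$ and $D=D_{\mu_s}$. By (9), $\|D^{1/2}U_0\|^2\le2\rho_s$. By (8),
$$\|\Delta\|^2\le2\|U_0^\top\Delta\|+\eta\mathcal E .$$
Since $(I-D)\Sigma=\mu_sD$,
$$U_0^\top\Delta=U_0^\top D\Delta+\eta\mu_s\sum_{j<s}U_0^\top DE_jW_j^+ .$$
Lemmas A.2 and A.3 give $\mu_s\|D^{1/2}E_jW_j^+\|^2\le\|\Sigma^{1/2}E_jW_j^+\|^2\le\beta$. Together with $\eta s\le1/\mu_s$, this yields
$$\|U_0^\top\Delta\|\le\sqrt{2\rho_s}\,\|\Delta\|+\sqrt2\,\rho_s\,a^{3/2}M .$$
Also $\eta\mathcal E\le\eta kLa^3\mu_0M^2\le M^2/64$. Thus $x=\|\Delta\|/\sqrt{\rho_s}$ satisfies $x^2\le3x+3a^{3/2}M+M^2/64$, and therefore $x^2\le9+6a^{3/2}M+M^2/32$. Since $M\le\sqrt2+x$,
$$M^2\le22+12a^{3/2}M+M^2/16,$$
which forces $M\le16a^{3/2}$. The last claim follows from the definition of $\omega$. □

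The next lemma shows that the trained features still remove the leading eigenvalues.

**Lemma A.5.** *For every $z\in\mathbb R^n$,*
$$\|z\|\le2\sqrt\chi\,\|U_t^\top z\|+\sqrt{\Lambda_0}\,\Big(|z|+\|H_t^{-1/2}W_t^\top U_t^\top z\|\Big).\tag{12}$$

*Proof.* First let $B^\top u=0$. Then $u^\top U_sW_s=-u^\top\Sigma^{-1}G_s$, and so
$$\langle U_s^\top u,A_s^\top u\rangle=u^\top U_sW_s(W_s^\top W_s)^{-1}G_s^\top u=-u^\top\Sigma^{-1}A_sA_s^\top u .$$
With $\Xi=\eta\sum_{s<t}A_sA_s^\top$, whose norm is at most $\mathcal E$, we obtain the identity
$$\|U_t^\top u\|^2=\|U_0^\top u\|^2-2u^\top\Sigma^{-1}\Xi u+\eta\,u^\top\Xi u .\tag{13}$$
In directions orthogonal to $B$, the change is thus quadratic in the increments.

Let $\mathcal V_\mu$ be the set of $u$ in the range of $\Pi_\mu$ with $B^\top u=0$. From (9), (13) and Lemma A.4,
$$\|U_t^\top u\|^2\ge\frac{\|u\|^2}{4\chi}\ \text{ on }\mathcal V_\omega,\qquad\|U_t^\top u\|^2\le\frac{4\omega}\mu\|u\|^2\ \text{ on }\mathcal V_\mu\text{ for }\mu\le\omega.\tag{14}$$

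Now let $z$ be arbitrary, and put $\zeta=|z|+\|H_t^{-1/2}B^\top z\|$. For $\mu\in[\mu_t,\omega]$, let $p_\mu$ be the orthogonal projection of $z$ onto $\mathcal V_\mu$. The remainder is
$$q_\mu=z-p_\mu=(I-\Pi_\mu)z+\Pi_\mu B(B^\top\Pi_\mu B)^{-1}B^\top\Pi_\mu z .$$
The first term has norm at most $\sqrt\mu\,|z|$. By (10) and $H(\mu)\succeq H_t$, the second has norm at most
$$a\sqrt{\mu/2}\,\big\|H(\mu)^{-1/2}\big(B^\top z-B^\top(I-\Pi_\mu)z\big)\big\|\le a\sqrt{\mu/2}\,\big(\|H_t^{-1/2}B^\top z\|+\sqrt2\,|z|\big).$$
Hence $\|q_\mu\|\le2a\sqrt\mu\,\zeta$.

Set $\omega_j=\max(2^{-j}\omega,\mu_t)$ and $u_j=p_{\omega_j}-p_{\omega_{j-1}}$, so that $q_\omega=\sum_{j\ge1}u_j+q_{\mu_t}$. The vector $u_j$ vanishes once $2^{1-j}\omega<\lambda_n$, so at most $L-1$ of them are nonzero. The spaces $\mathcal V_\mu$ are nested, so $u_j$ is the projection of $q_{\omega_{j-1}}$ onto $\mathcal V_{\omega_j}$. By (14) and $\omega_{j-1}\le2\omega_j$,
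$$\|U_t^\top u_j\|\le6a\sqrt\omega\,\zeta .$$
For $q=q_{\mu_t}$, we have $q^\top D_{\mu_t}^{-1}q\le2\|q\|^2+\mu_t|z|^2\le9a^2\mu_t\zeta^2$. This gives
$$\|U_t^\top q\|\le3aM\sqrt{\mu_0}\,\zeta\le a\sqrt\omega\,\zeta .$$
Altogether $\|U_t^\top q_\omega\|\le6aL\sqrt\omega\,\zeta$. Applying the lower bound in (14) to $p_\omega=z-q_\omega$,
$$\|z\|\le\|p_\omega\|+\|q_\omega\|\le2\sqrt\chi\,\|U_t^\top z\|+13aL\sqrt{\chi\omega}\,\zeta .$$
Finally, $B^\top z=W_t^\top U_t^\top z+E_t^\top z$, and $\|H_t^{-1/2}E_t^\top z\|\le\sqrt2\,|z|$ by Lemma A.2. Since $13(1+\sqrt2)\le32$, (12) follows. □

**Lemma A.6.** *Inequality (11) holds for $s=t$.*

*Proof.* Fix $y$, and put $g=G_ty$, $g'=G_{t+1}y$, and $z=g'-g$. We have $B=U_{t+1}W_t+E_t-\eta G_t$ and $U_{t+1}^\top g'=0$. Hence $|g'|^2=(By)^\top g'=g^\top\Sigma^{-1}g'-\eta\,g^\top g'$, which rearranges to
$$|g|^2-|g'|^2=|z|^2+\eta\big(\|g\|^2+\|g'\|^2-\|z\|^2\big).\tag{15}$$
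Applying (12) to vectors in the range of $G_t$ gives
$$G_t^\top G_t\preceq\Lambda_0F_t\preceq2\Lambda_0H_t\preceq\Lambda_0\beta\,W_t^\top W_t .$$
Thus $\|G_tH_t^{-1/2}\|\le\sqrt{2\Lambda_0}$ and $2\sqrt\chi\,\|A_t\|\le2\sqrt{\chi\beta\Lambda_0}\le\Lambda_0/2$.

Next, $U_t^\top z=-\eta A_t^\top g'$ and $W_t^\top U_t^\top z=-\eta G_t^\top g'$. Applying (12) to $z$,
$$\|z\|\le2\eta\Lambda_0\|g'\|+\sqrt{\Lambda_0}\,|z| .$$
As $\eta\Lambda_0\le1/4$, we get $\eta\|z\|^2\le\eta\|g'\|^2+|z|^2$. Then (15) gives $|g|^2-|g'|^2\ge\eta\|g\|^2$. □

This closes the induction. Taking traces in Lemma A.2 and in $F_{s+1}\preceq(1-\eta\lambda_n)F_s$ proves Theorem 2.1. □

### Proof of Theorem 3.1

*The limit in $\alpha$.* Write $Z_t=Z_0+C_t/\alpha$. The centered labels equal $(Y-C_tO)+\alpha Z_tO$, so
$$W_t=\alpha O+Z_{t,S}^+(Y-C_tO)_S,\qquad C_{t+1}=C_t+\frac\eta m\Theta_{\cdot S}R_t\,(W_t/\alpha)^+ .$$
Almost surely, every $Z_{0,S}$ has rank $d$. Let $P_S$ be the projector onto its span. By induction on $t$, as $\alpha\to\infty$, the matrix $C_t$ converges, $W_t/\alpha\to O$, and $C_tO\to\Theta^{1/2}V_t$. Here $V_0=0$ and
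$$V_{t+1}=V_t+\frac\eta m(\Theta^{1/2})_{\cdot S}\bar R_t,\qquad\bar R_t=(I-P_S)(Y-\Theta^{1/2}V_t)_S .$$
Likewise $f_t\to\bar f_t=\|Q_t\|_F^2/(2n)$, where $Q_t=(I-P_0)(Y-\Theta^{1/2}V_t)$.

*One step.* Call $S$ good if (7) holds. For a good batch, (4) and $Z_{0,S}^\top\bar R_t=0$ give $\operatorname{tr}(\bar R_t^\top\Theta_{SS}\bar R_t)\le2\chi\gamma m\|\bar R_t\|_F^2$. For any $V^*$ and $W^*$, put $R^*=Y-\Theta^{1/2}V^*-Z_0W^*$. Then
$$\langle V_t-V^*,(\Theta^{1/2})_{\cdot S}\bar R_t\rangle=\langle R^*_S,\bar R_t\rangle-\|\bar R_t\|_F^2 .$$
Expanding the square and using $\eta\le1/(4\chi\gamma)$,
$$\|V_{t+1}-V^*\|_F^2\le\|V_t-V^*\|_F^2-\frac\eta m\|\bar R_t\|_F^2+\frac{2\eta}m\|R^*_S\|_F^2.\tag{16}$$

By Lemma A.1 and Markov's inequality, two things hold outside an event of probability $2(T+8n)e^{-d/c_0}\le\delta$. All $T$ batches are good, and $\mathbb P(S\text{ is not good}\mid Z_0)\le1/(8n)$. From now on we condition on a $Z_0$ that satisfies this last bound and the coherence assumption.

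*The mini-batch residual.* Let $N\in\mathbb R^{n\times d}$ be an orthonormal basis of the span of $Z_0$. Its rows have squared norm at most $\nu d/n$. By the matrix Chernoff bound for sampling without replacement [21], $N_S^\top N_S\succeq\frac m{2n}I$ except with probability $d\,e^{-m/(8\nu d)}\le1/(8n)$. On this event,
$$\|\bar R_t\|_F^2=\|(I-P_S)Q_{t,S}\|_F^2\ge\|Q_{t,S}\|_F^2-\frac{2n}m\|N_S^\top Q_{t,S}\|_F^2 .$$
Since $N^\top Q_t=0$, the matrix $N_S^\top Q_{t,S}$ is a sum of centered terms drawn without replacement. Its mean squared norm is therefore at most $\frac mn\cdot\frac{\nu d}n\|Q_t\|_F^2$. It follows that
$$\mathbb E_S\big[\|\bar R_t\|_F^2\,\mathbf 1_{S\text{ good}}\big]\ge\frac{m-\frac14-2\nu d}n\|Q_t\|_F^2\ge m\bar f_t.\tag{17}$$

*The two bounds.* Let $J_t$ be the indicator that the first $t$ batches are good. Take $W^*=0$, and let $V^*$ solve kernel ridge regression with penalty $1/(\eta T)$. Multiplying (16) by $J_{t+1}$, using (17), and summing over $t$ gives
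$$\frac1T\sum_{t<T}\mathbb E[J_t\bar f_t]\le\frac{\|V^*\|_F^2}{\eta T}+\frac2n\|R^*\|_F^2\le2\operatorname{tr}H\Big(\frac1{\eta T}\Big).$$

Next, let $\Psi_t$ be the squared distance from $V_t$ to the affine space $\{\Theta^{-1/2}(Y-Z_0W):W\in\mathbb R^{d\times k}\}$. Then $\lambda_n\Psi_t\le2\bar f_t\le\lambda_1\Psi_t$ and $\Psi_0\le\operatorname{tr}(Y^\top\Theta^{-1}Y)$. Apply (16) with $V^*$ the point of this space nearest to $V_t$, so that $R^*=0$. With (17), this gives
$$\mathbb E[J_{t+1}\Psi_{t+1}]\le(1-\eta\lambda_n/2)\,\mathbb E[J_t\Psi_t].$$

By Markov's inequality, both claims hold for $\bar f_t$, with the smaller constants $2/\delta$ and $\lambda_1/(2\delta)$, with probability at least $1-4\delta$. Since $f_t\to\bar f_t$ almost surely, they hold for $f_t$ with probability at least $1-5\delta$ once $\alpha$ is large. □

### Proof of Theorem 4.1

The argument follows the stable manifold approach of [22]. Let $\mathcal T$ be the polynomial map (6), acting on $x=(Z,W)$, and let $\mathcal M=\{ZW=Y\}$. On $\mathcal M$ the matrix $W$ has rank $k$, so $\mathcal M$ is a manifold of codimension $nk$. At a point of $\mathcal M$, the differential of $\mathcal T$ has eigenvalue one on the tangent space. Its other $nk$ eigenvalues are those of $I-\mathcal A$, where
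$$\mathcal A(R)=\tau\Sigma RW^\top W+\frac{\tau'}nZZ^\top R .$$
Let $W^\top Wy=sy$ with $y\ne0$. On matrices $R=vy^\top$, the operator $\mathcal A$ acts as $\tau s\Sigma+\tau'ZZ^\top/n$. It thus has an eigenvalue at least $\tau s\lambda_1$ and, as $Z$ has rank at most $d$, an eigenvalue at most $\tau s\lambda_{n-d}$. Since $\max(\tau s\lambda_1-1,\,1-\tau s\lambda_{n-d})\ge r_*$, at most $nk-1$ eigenvalues of the differential have modulus below $r_*$.

Fix a rational $r_0\in(0,r_*)$ and a point $\bar x\in\mathcal M$. Choose $r\in(r_0,r_*)$ that is not the modulus of an eigenvalue of $D\mathcal T(\bar x)$, and let $\pi$ be the spectral projector for the moduli below $r$. Let $\mathcal S$ be the set of $x_0$ whose orbit satisfies $\|x_t-x^*\|\le\epsilon r^t$ for all $t$, for some $x^*\in\mathcal M$ with $\|x^*-\bar x\|<\epsilon$.

For two such orbits, $\xi_t=(x_t-x^*)-(\tilde x_t-\tilde x^*)$ obeys $\xi_{t+1}=D\mathcal T(\bar x)\xi_t+e_t$, where
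$$\|e_t\|\le C\epsilon\big(\|\xi_t\|+r^t\|x^*-\tilde x^*\|\big).$$
Here $C$ denotes constants independent of $\epsilon\le1$. Solving this recursion forward on the range of $\pi$ and backward on its kernel gives
$$\sup_tr^{-t}\|\xi_t\|\le C\big(\|\pi\xi_0\|+\sup_tr^{-t}\|e_t\|\big).$$
For small $\epsilon$, it follows that $x_0$ is a Lipschitz function of $(x^*,\pi(x_0-x^*))$. This pair lies in a manifold of dimension at most $\dim\mathcal M+nk-1$, so $\mathcal S$ has measure zero.

Now consider an orbit with $\limsup_t\|R_t\|_F^{1/t}<r_0$. Since $\|x_{t+1}-x_t\|\le C\|R_t\|_F\|x_t\|$, the orbit is bounded and converges to a point of $\mathcal M$ at rate $O(r_0^t)$. Countably many of the above neighborhoods cover $\mathcal M$, and the orbit eventually enters one of the corresponding sets $\mathcal S$.

The Jacobian determinant of $\mathcal T$ is a nonzero polynomial, because all eigenvalues of $\mathcal A$ exceed one at $(Z/s,sW)\in\mathcal M$ for large $s$. Preimages of null sets under $\mathcal T$ are therefore null. A countable union over entry times, neighborhoods and $r_0$ concludes the proof. □

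### The quantities $\chi$ and $\nu$

Consider unit inputs with Gram matrix $\Gamma$, and a network without biases that has a fixed number $\ell\ge1$ of hidden layers. Let $\psi(s)=\mathbb E[\sigma(g)\sigma(g')]$, where $\sigma$ is the activation and $g,g'$ are standard Gaussians with correlation $s$. Normalize $\sigma$ so that $\psi(1)=1$. By [17], $K=K_\ell$ and $\Theta=\Theta_\ell$, where $K_0=\Theta_0=\Gamma$ and, entrywise,
$$K_{j+1}=\psi(K_j),\qquad\Theta_{j+1}=K_{j+1}+\psi'(K_j)\,\Theta_j .$$
For $\operatorname{erf}$, $\psi(s)$ is proportional to $\arcsin(2s/3)$. For $\sin+\cos$, $\psi(s)=e^{s-1}$.

**Lemma A.7.** *If the power series of $\psi$ has radius of convergence larger than one, then (4) holds with $\chi=O(\log(2+1/\gamma))$. For $\sin+\cos$ and the separated inputs of Section 4, we also have $\lambda_{\min}(K)=\Omega(1)$, $\lambda_1=\Omega(1)$ and $\operatorname{tr}\Sigma=O(1)$.*

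*Proof.* As in [23], view $\psi$ as the offspring generating function of a branching process with generation sizes $n_0=1,n_1,\dots,n_\ell$. Let $\bar n=\sum_jn_j$. Conditioning on the first generation shows that, with entrywise powers,
$$K=\mathbb E[\Gamma^{\circ n_\ell}],\qquad\Theta=\mathbb E[\bar n\,\Gamma^{\circ n_\ell}].$$
Since $0\preceq\Gamma_{SS}^{\circ j}\preceq|S|I$,
$$\Theta_{SS}\preceq\chi K_{SS}+|S|\,\mathbb E[\bar n\mathbf 1_{\bar n>\chi}]\,I .$$
The generating function of $\bar n$ is obtained by iterating $g\mapsto s\psi(g)$ from $g=s$, so it is finite at some $s>1$. The last expectation thus decays exponentially in $\chi$, which proves the first claim.

For $\sin+\cos$, all coefficients in $K=\sum_jb_j\Gamma^{\circ j}$ are positive. For separated inputs and $j\ge2/\epsilon_0$, diagonal dominance gives $K\succeq b_jI/2$. Finally, $\lambda_1\ge b_0$ and $\operatorname{tr}\Sigma=\mathbb E\,\bar n$. □

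**Lemma A.8.** *Except with probability $ne^{-\Omega(d)}$, the diagonal entries of $P_0$ are $O(d/n)$ in each of the following cases:*

*(i) $K_{ii}=1$ for all $i$, $\lambda_{\min}(K)=\Omega(1)$, and $d\le n/4$;*

*(ii) $K$ has an orthonormal eigenbasis whose entries are $O(n^{-1/2})$.*

*Proof.* In case (i), standard Gaussian bounds show that the rows of $Z_0$ have squared norm at most $2$ and that $\lambda_{\min}(Z_0^\top Z_0)=\Omega(n/d)$. The claim follows from $P_0=Z_0(Z_0^\top Z_0)^{-1}Z_0^\top$.

In case (ii), the law of $Z_0$ is invariant under independent sign changes in the eigenbasis. As a function of these signs, $\sqrt{(P_0)_{ii}}$ is convex and $O(n^{-1/2})$-Lipschitz, with mean $O(\sqrt{d/n})$. A convex 1-Lipschitz function of random signs exceeds its mean by $u$ with probability at most $e^{-u^2/8}$ [21]. Take $u=\sqrt d$ and a union bound over $i$. □
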